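# The exact error floor of initialization-free distributed TD-learning on time-varying graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurate distributed temporal-difference (TD) learning can be on a time-varying graph when, as in the primal-dual algorithm of Lim and Lee, no specific initialization is required. We consider agents that run a linear filter with $d$ states, forget their initial condition at rate $\rho$, and exchange arbitrary messages through graph Laplacians with condition number at most $\kappa$. On a one-state problem, the best worst-case mean-squared error, relative to that of isolated agents, is exactly

$$\left(\frac{\sigma(1-\rho)}{1-\rho\sigma^2}\right)^{2d},\qquad \sigma=\frac{\kappa-1}{\kappa+1}.$$

Random switching between two cycles forces this error. The primal-dual algorithm obeys the bound with $d=1$ under every tuning. We construct a TD-learning algorithm with step-size $\alpha$ whose network error has the optimal order $(\alpha\kappa)^{2d}$ under i.i.d. and Markovian observations. For independent link failures, we prove a lower bound on every graph. On bounded-degree graphs, a retuned primal-dual algorithm matches the $d=1$ bound up to a constant.

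## 1 Introduction

TD-learning [Sutton, 1988] estimates the value function of a policy from sampled transitions. With a constant step-size $\alpha$, it forgets its initial point geometrically and settles at a mean-squared error of order $\alpha$, up to a mixing-time factor [Bhandari et al., 2018; Srikant and Ying, 2019].

In a networked multi-agent Markov decision process (MAMDP), each agent sees only its own reward, and communication adds a second source of error. Lim and Lee [2025] analyze a primal-dual algorithm, based on Wang and Elia [2011], which removes the bias caused by unequal rewards on a fixed graph. Unlike tracking methods, it does so from any initial point. They also state that their analysis carries over unchanged to time-varying graphs (their Appendix B).

We ask how much of this combination is achievable by any algorithm of this kind. Our contributions are as follows:

1. We determine the minimax error floor on time-varying graphs exactly, for every filter order, forgetting rate and condition number (Theorem 3). The lower bound allows nonlinear, time-dependent and centrally computed messages. Dual variables that act only through the Laplacian therefore cannot lower it.
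2. We show that the $O(\alpha)$ and $O(1/k)$ error bounds of Lim and Lee fail on time-varying graphs (Proposition 4).
3. For independent link failures, we prove a lower bound on every graph in terms of an electrical energy. For $d=1$, the primal-dual algorithm attains it up to a constant on bounded-degree graphs (Theorem 5).
4. We give a TD-learning algorithm with the optimal network error on general MAMDPs (Theorem 6). With the memory and bandwidth of the primal-dual algorithm, it reduces this error from $\Omega((\alpha\kappa)^2)$ to $O((\alpha\kappa)^4)$.

**Related Works.** Consensus-based TD-learning was analyzed by Doan et al. [2019] and Sun et al. [2020]. Tracking-based versions were studied by Wang et al. [2020] and Yang et al. [2026].

On a one-state problem, distributed TD-learning becomes dynamic average consensus, and the primal-dual algorithm becomes the proportional-integral estimator of Freeman et al. [2006]. The tension between initialization and changing graphs is known qualitatively in that field [Kia et al., 2019]. Van Scoy et al. [2014] computed steady-state statistics of two particular estimators on random graphs. Donato Ridgley et al. [2021] designed initialization-free methods for fixed graphs and handled packet loss with per-neighbor memory.

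Existing lower bounds concern other quantities or specific methods. Olshevsky and Tsitsiklis [2011] and Sundararajan et al. [2020] bound the convergence speed of exact methods that may rely on initialization. Wang et al. [2026] and Alghunaim et al. [2026] treat push-pull and gradient tracking. We know of no earlier sharp bound on the error floor of a class of initialization-free algorithms.

The closest construction is the multi-stage filter of Franceschelli and Gasparri [2019]; see also Sebastián et al. [2023]. The idea that cascading reduces the error geometrically is theirs. We add an extrapolation step and prove that the result is exactly optimal. Our lower bound borrows from optimal extrapolation designs [Hoel and Levine, 1964] and from the use of Blaschke products in feedback limitations [Zames and Francis, 1983].

## 2 Preliminaries

### 2.1 Multi-agent MDP

There are $N$ agents, a finite state space, a fixed policy and a discount factor $\gamma\in(0,1)$. At iteration $k$, all agents observe a transition $(s_k,s_k')$, and agent $i$ receives a reward with $|r_k^i|\le R_{\max}$. The features $\phi(s)\in\mathbb R^q$ satisfy $\|\phi(s)\|\le1$. Their stationary second-moment matrix has smallest eigenvalue $\omega>0$.

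Let $A_k=\phi(s_k)(\gamma\phi(s_k')-\phi(s_k))^\top$ and $\bar r_k=\frac1N\sum_i r^i_k$. The target $\theta_c$ solves $\mathbb E[A_k\theta_c+\bar r_k\phi(s_k)]=0$ under the stationary law. We measure the estimates $\theta^i_k$ by

$$\mathrm{MSE}_k=\frac1N\sum_{i=1}^N\mathbb E\|\theta_k^i-\theta_c\|^2,\qquad \mathcal E_T=\frac1T\sum_{k<T}\mathrm{MSE}_k .$$

All lower bounds use the *one-state MAMDP*, in which $q=1$, $\phi=1$ and $r_k^i=(1-\gamma)u^i$ for a fixed $u\in\mathbb R^N$. Then $\theta_c=\frac1N\mathbf 1^\top u$. With $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$, agents that never communicate have limiting error

$$\zeta^2=\|\Pi u\|^2/N .$$

### 2.2 Time-varying graphs

Fix $0<\lambda<\Lambda$, and let $\kappa=\Lambda/\lambda$ and $\sigma=(\kappa-1)/(\kappa+1)$. A sequence of Laplacians $L_k$ of undirected, possibly weighted graphs is *admissible* if $\lambda\Pi\preceq L_k\preceq\Lambda\Pi$ for all $k$. In particular, every graph is connected.

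Two admissible Laplacians $L^-,L^+$ form an *extremal pair* if some unit vector $v$ satisfies $L^-v=\lambda v$ and $L^+v=\Lambda v$. The weighted complete graphs $\lambda\Pi$ and $\Lambda\Pi$ give a pair for every $\kappa$.

Unweighted cycles also give a pair. For odd $N\ge5$, let $L^-$ join $i$ to $i\pm1$ and let $L^+$ join $i$ to $i\pm(N-1)/2$, modulo $N$. Both graphs are $N$-cycles, and

$$v_i\propto\cos\frac{2\pi i}{N},\qquad \lambda=2-2\cos\frac{2\pi}N,\qquad \Lambda=2+2\cos\frac\pi N,\qquad \kappa\sim\frac{N^2}{\pi^2}. \tag{1}$$

### 2.3 Initialization-free algorithms

**Definition 1.** Let $d\ge1$ and $\rho\in[0,1)$. An algorithm belongs to $\mathcal C(d,\rho)$, and has *order* $d$, if on the one-state MAMDP it can be written as

$$x^i_{k+1}=Fx_k^i+Gu^i-\sum_j[L_k]_{ij}\,m_k^j,\qquad \theta_k^i=Hx_k^i+Ju^i. \tag{2}$$

Here $F\in\mathbb R^{d\times d}$ has spectral radius at most $\rho$, and $H(I-F)^{-1}G+J=1$. The messages $m^j_k\in\mathbb R^d$ are arbitrary functions of $k$, $u$, the initial data and $L_0,\dots,L_{k-1}$.

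The conditions on $F,G,H,J$ say that an isolated agent learns its own value at rate $\rho$ from any initial state. The memory used to compute messages is not counted in $d$.

For example, on the one-state MAMDP the primal-dual algorithm of Lim and Lee, with gain $\eta>0$, reads

$$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha_k(1-\gamma)(u-\theta_k)-\alpha_k\eta L_k(\theta_k+w_k),\\ w_{k+1}&=w_k+\alpha_k\eta L_k\theta_k .\end{aligned}\tag{3}$$

For $\alpha_k=\alpha\in(0,1)$, it belongs to $\mathcal C(1,1-\alpha(1-\gamma))$ with $m_k=\alpha\eta(\theta_k+w_k)$. So does consensus-based TD-learning with a mixing matrix $I-hL_k$. More generally, the following holds.

**Lemma 2.** *Consider an algorithm with states $z^i_k\in\mathbb R^d$ of the form*

$$z^i_{k+1}=F_0z^i_k+G_0u^i-\sum_j[L_k]_{ij}(F_1z^j_k+G_1u^j),\qquad\theta^i_k=H_0z^i_k+Ju^i .$$

*Suppose that, whenever all rewards are equal, $\limsup_k|\theta^i_k-\theta_c|^{1/k}\le\rho$ from every initial state. Then the algorithm belongs to $\mathcal C(d,\rho)$.*

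The proof is in Appendix A. Definition 1 does not cover tracking methods, which never forget an initialization error. It also excludes synchronized restarts, per-neighbor memory and nonlinear local filters.

## 3 Analysis of initialization-free dynamics

This section concerns the one-state MAMDP. Define

$$\beta=\frac{\sigma(1-\rho)}{1-\rho\sigma^2},\qquad c=\rho\sigma\beta,\qquad W_k=I-\frac{2}{\lambda+\Lambda}L_k .$$

Note that

$$\frac1\beta=\sigma+\frac{4\kappa}{(\kappa^2-1)(1-\rho)}. \tag{4}$$

Hence $\beta\le(1-\rho)\kappa/4$, and $\beta=\Theta(\min\{1,(1-\rho)\kappa\})$ for $\kappa\ge2$.

A *stage* maps an input sequence $y_k$ to an output sequence $\hat y_k$ by

$$x_{k+1}=W_k\big(\rho x_k+(1-\rho)y_k\big),\qquad \hat y_k=x_k+c\,(x_k-y_k). \tag{5}$$

The *$d$-cascade* feeds $u$ through $d$ stages in series and returns the last output. It belongs to $\mathcal C(d,\rho)$, because its matrix $F$ is triangular with diagonal $\rho$ and an isolated stage has unit steady-state gain.

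**Theorem 3.**

1. *Let $(L^-,L^+)$ be an extremal pair, with $\Pi u$ parallel to $v$. Let the $L_k$ be i.i.d., equal to $L^+$ with probability $1/(\kappa+1)$ and to $L^-$ otherwise. Every algorithm in $\mathcal C(d,\rho)$, from every initial state, satisfies*
$$\liminf_{T\to\infty}\mathcal E_T\ \ge\ \zeta^2\prod_{j=1}^d\frac{\sigma^2|1-\mu_j|^2}{|1-\sigma^2\mu_j|^2}\ \ge\ \beta^{2d}\zeta^2,$$
*where $\mu_1,\dots,\mu_d$ are the eigenvalues of $F$.*

2. *For every admissible sequence, every $u$ and every initial state, the $d$-cascade satisfies*
$$\limsup_{T\to\infty}\mathcal E_T\le\beta^{2d}\zeta^2 .$$

The proof is in Appendix B. The lower bound reweights the graph sequence by signed weights under which the messages have mean zero. Under these weights the agents appear isolated, so their estimates approach $u$ rather than $\theta_c\mathbf 1$. A Blaschke product combines the weights over different time horizons without any loss in the constant.

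The graph sequence in item 1 does not depend on the algorithm. For the cycles (1), it differs from a fixed graph in only about a $\pi^2/N^2$ fraction of the iterations. Both graphs are 2-regular, so knowing the degrees does not help.

Some methods also add a term $L_km'_k$ from the current round to their output. Storing that output adds one zero eigenvalue to $F$, so the bound holds for them with an extra factor $\sigma^2$.

Theorem 3 gives the primal-dual algorithm a floor of at least $\beta^2\zeta^2$, however $\eta$ is chosen as a function of $\alpha$ and $\kappa$. When $\eta$ is held fixed, even vanishing step-sizes do not give convergence.

**Proposition 4.** *Let $(L^-,L^+)$ and $u$ be as in Theorem 3. Suppose that $\alpha_k>0$, $\sum_k\alpha_k=\infty$, and $\alpha_k\eta\Lambda\le1$ for large $k$. There is a deterministic sequence $L_k\in\{L^-,L^+\}$ for which (3), from every initial state, satisfies*

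$$\limsup_{k\to\infty}\sqrt{\mathrm{MSE}_k}\ \ge\ \frac{1-1/\kappa}{2+10\eta\lambda/(1-\gamma)}\;\zeta .$$

The proof is in Appendix C. The right side does not depend on the step-sizes. Thus neither the $O(\alpha)$ nor the $O(1/k)$ bound of Lim and Lee extends to time-varying graphs. Their theorems for fixed graphs are unaffected.

We next consider lost messages, which motivate their algorithm. Let $L$ be the Laplacian of any connected unweighted graph, with extreme non-zero eigenvalues $\lambda$ and $\Lambda$. At each iteration, every edge is present independently with probability $p\in(0,1)$. Define

$$\mathcal R=u^\top L^\dagger u/N .$$

This is the energy per agent of the electrical flow with sources $\Pi u$.

**Theorem 5.** *Let $\psi=\frac{p}{2(1-p)}$ and $K=d\,(1+\sqrt{1+\psi\Lambda})^{d-1}$. The following hold from every initial state.*

1. *If $(1-\rho)^{2d}\le K^2\psi\lambda$, every algorithm in $\mathcal C(d,\rho)$ satisfies*
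$$\liminf_{T\to\infty}\mathcal E_T\ge\frac{1-p}{2pK^2}(1-\rho)^{2d}\,\mathcal R .$$

2. *If $\alpha_k=\alpha$, $1-\rho=\alpha(1-\gamma)\le p/32$ and $\eta=1/(32\alpha\Lambda)$, the primal-dual algorithm satisfies*
$$\limsup_{T\to\infty}\mathcal E_T\le\frac{128\Lambda(1-p)}{p^2}(1-\rho)^2\,\mathcal R .$$

3. *The $d$-cascade, run with $W_k=I-L_k/\Lambda$ and with $\sigma$ replaced by $\sqrt{1-p/\kappa}$, satisfies*
$$\limsup_{T\to\infty}\mathcal E_T\le\big((1-\rho)\kappa/p\big)^{2d}\zeta^2 .$$

The proof is in Appendix D. For $d=1$, items 1 and 2 differ by the factor $256\Lambda/p$, and $\Lambda$ is at most twice the maximum degree. So for fixed $p$, bounded degrees and small $\alpha$, the retuned primal-dual algorithm is optimal among order-one algorithms up to a constant. Items 1 and 3 show that the exponent $2d$ is sharp on every graph.

## 4 Distributed TD-learning

We now return to general MAMDPs. The following algorithm replaces the first stage of the cascade by a TD step. Row $i$ of each $N\times q$ matrix belongs to agent $i$, and $r_k=(r^1_k,\dots,r^N_k)^\top$.

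> **Algorithm 1: Cascaded distributed TD-learning**
>
> Choose arbitrary $X_0^1,\dots,X_0^d\in\mathbb R^{N\times q}$. For $k=0,1,\dots$:
>
> 1. Set $Y_k^1=X^1_k$, and $Y_k^l=X_k^l+c(X_k^l-Y_k^{l-1})$ for $l=2,\dots,d$.
> 2. Output the rows of $Y_k^d$ as $\theta^1_k,\dots,\theta^N_k$.
> 3. Update $X^1_{k+1}=W_k\big(X_k^1(I+\alpha A_k)^\top+\alpha r_k\phi(s_k)^\top\big)$.
> 4. Update $X^l_{k+1}=W_k\big(\rho X^l_k+(1-\rho)Y_k^{l-1}\big)$ for $l=2,\dots,d$.

Each agent stores $d$ vectors and broadcasts $d$ vectors in one round per iteration. It needs the bounds $\lambda$ and $\Lambda$, but no node degrees.

The row average $\vartheta_k$ of $X^1_k$ follows single-agent TD-learning with rewards $\bar r_k$. The next theorem compares Algorithm 1 with this iterate. Let $E_0=\max_lN^{-1/2}\|X_0^l-\mathbf 1\theta_c^\top\|_F$.

**Theorem 6.** *Suppose $\alpha\kappa\le1/2$. The following hold for any observation process and any admissible sequence, even one chosen adaptively.*

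1. *The time-averaged error satisfies*
$$\limsup_{T\to\infty}\mathcal E_T\le\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|\vartheta_k-\theta_c\|^2+\beta^{2d-2}(\alpha\kappa R_{\max})^2 .$$

2. *Let $\frac{1+\max\{\rho,\sigma\}}2\le\bar\rho<1$. If $(\mathbb E\|\vartheta_k-\theta_c\|^2)^{1/2}\le C_0\bar\rho^{\,k}+\nu$ for all $k$, then*
$$\sqrt{\mathrm{MSE}_k}\le5^{d-1}(C_0+2E_0)\bar\rho^{\,k}+(1+2\beta)^{d-1}\nu+(3\beta)^{d-1}\alpha\kappa R_{\max}.$$

The proof is in Appendix E.

The network term in item 1 is sharp uniformly in $d$. Take the one-state MAMDP on the cycles (1), with $r^i=R_{\max}\cos(2\pi i/N)$ and $\rho=1-\alpha(1-\gamma)$. Then $\zeta^2=R_{\max}^2/(2(1-\gamma)^2)$, and (4) gives $(1-\rho)\kappa\le6\beta$. The network term is therefore at most $72\beta^{2d}\zeta^2$, which is 72 times the lower bound.

In the rest of this section, $d$ is fixed, $\alpha\kappa\le1/2$ and $\rho=1-\alpha(1-\gamma)\omega$. Then $\sigma\le\rho$ and $3\beta\le\alpha\kappa$.

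### 4.1 i.i.d. observation case

Suppose that observations are drawn independently from the stationary law, and let $S^2=\mathbb E\|A_k\theta_c+\bar r_k\phi(s_k)\|^2$. We use the standard estimates $\|A_k\|\le2$ and $e^\top\mathbb E[A_k]e\le-(1-\gamma)\omega\|e\|^2$ [Bhandari et al., 2018]. For $\alpha\le(1-\gamma)\omega/8$, expanding the square gives

$$\mathbb E\|\vartheta_{k+1}-\theta_c\|^2\le\rho\,\mathbb E\|\vartheta_k-\theta_c\|^2+2\alpha^2S^2 .$$

Theorem 6 with $\bar\rho=(1+\rho)/2$ then yields, with a constant depending only on $d$,

$$\mathrm{MSE}_k=O\left(E_0^2e^{-\alpha(1-\gamma)\omega k}+\frac{\alpha S^2}{(1-\gamma)\omega}+(\alpha\kappa)^{2d}R_{\max}^2\right).$$

Conversely, consider an order-$d$ algorithm that forgets at least as fast as TD-learning with step-size $\alpha$. For fixed $\gamma$, Theorem 3 gives it a worst-case floor of $\Omega(\min\{1,\alpha\kappa\}^{2d})$. As $\alpha\to0$ and $\kappa\to\infty$, the single-agent floor $O(\alpha)$ is therefore attainable at order $d$ if and only if

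$$\alpha=O\big(\kappa^{-2d/(2d-1)}\big).$$

On cycles this requires $\alpha=O(N^{-4})$ at order one. Order two allows step-sizes of order $N^{-8/3}$.

### 4.2 Markovian observation case

Suppose that the observations form an ergodic Markov chain with mixing time $\tau=\tau(\alpha)$. By Srikant and Ying [2019, Theorem 7], there are positive constants $c_1,\dots,c_4$, depending only on the MAMDP, the features and $\vartheta_0$, with the following property. If $\alpha\tau\le c_1$, then for $k\ge\tau$,

$$\mathbb E\|\vartheta_k-\theta_c\|^2\le c_2(1-c_3\alpha)^{k-\tau}+c_4\alpha\tau .$$

The first $\tau$ iterates are bounded because $(1+2\alpha)^\tau\le e^{2c_1}$. Theorem 6 therefore gives, with constants independent of the network,

$$\mathrm{MSE}_k=O\big((1+E_0^2)e^{-\Omega(\alpha k)}+\alpha\tau+(\alpha\kappa)^{2d}R^2_{\max}\big).$$

| Method | Stored vectors | Initialization | Worst-case network error |
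|---|---|---|---|
| Sun et al. [2020], Laplacian weights | 1 | Arbitrary | $\Omega((\alpha\kappa)^2)$ |
| Lim and Lee [2025], any $\eta$ | 2 | Arbitrary | $\Omega((\alpha\kappa)^2)$ |
| Any order-$d$ method at the TD rate | Any number | Arbitrary | $\Omega((\alpha\kappa)^{2d})$ |
| Algorithm 1 | $d$ | Arbitrary | $O((\alpha\kappa)^{2d})$ |

*Table 1: Consequences of Theorems 3 and 6 on time-varying graphs, for fixed $d$ and $\gamma$, $\kappa\ge2$ and $\alpha\kappa\le1/2$.*

## 5 Examples

We evaluate the formulas near the experimental setting of Lim and Lee; no simulation is involved. Take $\gamma=0.8$, $\rho=1-\alpha(1-\gamma)$ and the cycles (1) with $N=31$. Then $\kappa\approx97.5$, and the second cycle appears in about 1% of the iterations. The optimal relative floor $\beta^{2d}$ is as follows.

| $\alpha$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $2^{-3}$ | $1.5\times10^{-1}$ | $2.1\times10^{-2}$ | $3.1\times10^{-3}$ |
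| $2^{-6}$ | $5.0\times10^{-3}$ | $2.5\times10^{-5}$ | $1.3\times10^{-7}$ |

The primal-dual algorithm cannot beat the column $d=1$. The cascade with the same memory achieves the column $d=2$.

With the gain $\eta=\sqrt2/\Lambda$ suggested by Lim and Lee, Proposition 4 gives $\limsup_k\sqrt{\mathrm{MSE}_k}\ge0.36\,\zeta$ for all non-summable step-sizes $\alpha_k\le0.7$. Agents that never communicate achieve $\zeta$.

## 6 Conclusion

We have determined the exact trade-off between filter order, forgetting rate and accuracy for initialization-free, Laplacian-coupled algorithms on time-varying graphs. Dual variables of the primal-dual type give no worst-case gain under switching, although they are near-optimal at order one under independent link failures. Two questions remain open: the sharp graph dependence under link failures for $d\ge2$, and the corresponding trade-off for nonlinear local filters.

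## References

- S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
- J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.
- T. Doan, S. Maguluri, J. Romberg. Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. ICML, 2019.
- I. Donato Ridgley, R. Freeman, K. Lynch. Self-healing first-order distributed optimization. arXiv:2104.01959, 2021.
- M. Franceschelli, A. Gasparri. Multi-stage discrete time and randomized dynamic average consensus. Automatica, 2019.
- R. Freeman, P. Yang, K. Lynch. Stability and convergence properties of dynamic average consensus estimators. CDC, 2006.
- P. Hoel, A. Levine. Optimal spacing and weighting in polynomial prediction. Ann. Math. Statist., 1964.
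- S. Kia, B. Van Scoy, J. Cortés, R. Freeman, K. Lynch, S. Martínez. Tutorial on dynamic average consensus. IEEE Control Systems Magazine, 2019.
- H.-D. Lim, D. Lee. A primal-dual perspective for distributed TD-learning. IJCAI, 2025. arXiv:2310.00638.
- A. Olshevsky, J. Tsitsiklis. A lower bound for distributed averaging algorithms. IEEE TAC, 2011. arXiv:1003.5941.
- E. Sebastián, E. Montijano, C. Sagüés, M. Franceschelli, A. Gasparri. Accelerated multi-stage discrete time dynamic average consensus. IEEE Control Systems Letters, 2023.
- R. Srikant, L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. COLT, 2019.
- J. Sun, G. Wang, G. Giannakis, Q. Yang, Z. Yang. Finite-sample analysis of decentralized temporal-difference learning with linear function approximation. AISTATS, 2020. arXiv:1911.00934.
- A. Sundararajan, B. Van Scoy, L. Lessard. Analysis and design of first-order distributed optimization algorithms over time-varying graphs. IEEE TCNS, 2020.
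- R. Sutton. Learning to predict by the methods of temporal differences. Machine Learning, 1988.
- B. Van Scoy, R. Freeman, K. Lynch. Asymptotic mean ergodicity of average consensus estimators. ACC, 2014.
- J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math. Nachr., 1951.
- F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic push-pull over time-varying digraphs. arXiv:2610.32422, 2026.
- G. Wang, S. Lu, G. Giannakis, G. Tesauro, J. Sun. Decentralized TD tracking with linear function approximation and its finite-time analysis. NeurIPS, 2020.
- J. Wang, N. Elia. A control perspective for centralized and distributed convex optimization. CDC, 2011.
- H. Yang, S. Zhao, Y. Liu. Distributed TD tracking with linear function approximation over directed communication networks. arXiv:2605.04466, 2026.
- G. Zames, B. Francis. Feedback, minimax sensitivity, and optimal robustness. IEEE TAC, 1983.

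## Appendix A: Technical lemmas

Throughout, $\chi(z)=\det(zI-F)=\prod_j(z-\mu_j)$. We use von Neumann's inequality [von Neumann, 1951]: if a Hilbert space operator $\mathcal Z$ has norm at most $R$, then $\|g(\mathcal Z)\|\le\max_{|z|\le R}|g(z)|$ for every polynomial $g$. It applies to real spaces by complexification.

**Proof of Lemma 2.** Give all agents the same reward and initial state, so that the Laplacian terms vanish. Taking $u=0$ shows that $\limsup_k|H_0F_0^kz|^{1/k}\le\rho$ for every $z$.

The subspace $\bigcap_{k\ge0}\ker(H_0F_0^k)$ is $F_0$-invariant and is annihilated by $H_0$. Passing to the quotient puts the algorithm in the form (2), where the messages are the images of $F_1z^j_k+G_1u^j$. On the quotient, every complex eigenvector $z$ of $F$ has $Hz\ne0$, so its eigenvalue has modulus at most $\rho$.

Taking $u=\mathbf 1$ and letting $k\to\infty$ gives $H(I-F)^{-1}G+J=1$. If the quotient has dimension less than $d$, pad it with zero states. ∎

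For the next lemma, let the $L_k$ be i.i.d. with finitely many values. Let $\mathcal U\subseteq\mathbf 1^\perp$ be a subspace. Let $Z_k=Z(L_k)$ be matrices that preserve $\mathcal U$ and satisfy

$$\mathbb E[Z_k]v=v,\qquad \mathbb E[L_kZ_k]v=0\qquad\text{for all }v\in\mathcal U. \tag{6}$$

Consider the Hilbert space of sequences $f=(f_k)_{k\ge0}$ in which $f_k$ is a $\mathcal U$-valued function of $L_0,\dots,L_{k-1}$, with $\|f\|^2=\sum_k\mathbb E\|f_k\|^2$. Define the operator $\mathcal Z$ by

$$(\mathcal Zf)_0=0,\qquad(\mathcal Zf)_{k+1}=Z_kf_k .$$

By independence, $\|\mathcal Z\|^2\le\|\mathbb E[Z_k^\top Z_k]\|$. For $v\in\mathcal U$, let $f^{(T)}$ equal $v$ at times $0,\dots,T-1$ and zero afterwards.

**Lemma 7.** *Let $g$ be a real polynomial of degree $n$ with $g(F)=0$. Every trajectory of (2) satisfies*

$$T^2g(1)^2(v^\top u)^2\le N(T+n)\,\mathcal E_{T+n}\,\|g(\mathcal Z)f^{(T)}\|^2 .$$

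*Proof.* Let $\tilde X_k$ have rows $(x^i_k-(I-F)^{-1}Gu^i)^\top$, and let $M_k$ have rows $(m^i_k)^\top$. Then

$$\tilde X_{k+1}=\tilde X_kF^\top-L_kM_k,\qquad\theta_k=u+\tilde X_kH^\top .$$

Fix $t$, and set $v_{t,0}=v$ and $v_{t,j+1}=Z_{t+j}v_{t,j}$. The quantities $v_{t,j}$, $\tilde X_{t+j}$ and $M_{t+j}$ are determined by $L_0,\dots,L_{t+j-1}$. By (6) and the symmetry of $L_{t+j}$,

$$\mathbb E\big[v_{t,j+1}^\top\tilde X_{t+j+1}\,\big|\,L_0,\dots,L_{t+j-1}\big]=v_{t,j}^\top\tilde X_{t+j}F^\top .$$

Also $\mathbb E v_{t,j}=v$ and $v_{t,j}\perp\mathbf 1$. With $e_k=\theta_k-\theta_c\mathbf 1$, it follows that

$$\mathbb E[v_{t,j}^\top e_{t+j}]=v^\top u+\mathbb E[v^\top\tilde X_t](F^\top)^jH^\top .$$

Multiply by the $j$-th coefficient of $g$ and sum over $j$. The last term vanishes because $g(F)=0$. Summing over $0\le t<T$ gives

$$T\,g(1)\,v^\top u=\sum_{k<T+n}\mathbb E\big[(g(\mathcal Z)f^{(T)})_k^\top e_k\big].$$

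The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 8.** *Let $P=\frac{1+c}{1-\rho\sigma^2}$, $Q=\frac{1+c}{1-\rho}$ and $\Pi'=I-\Pi$. On an admissible sequence, the stage (5) satisfies*

$$\begin{aligned}\|\Pi\hat y_k\|^2+P\|\Pi x_{k+1}\|^2&\le P\|\Pi x_k\|^2+\beta^2\|\Pi y_k\|^2,\\ \|\Pi'\hat y_k\|^2+Q\|\Pi' x_{k+1}\|^2&\le Q\|\Pi' x_k\|^2+\|\Pi' y_k\|^2 .\end{aligned}$$

*Proof.* Since $1+c=(1-\rho^2\sigma^2)/(1-\rho\sigma^2)$, we have

$$(1+c)^2+P\sigma^2\rho^2=P,\qquad c(1+c)=P\sigma^2\rho(1-\rho),\qquad c^2+P\sigma^2(1-\rho)^2=\beta^2 .$$

Consequently, for all vectors $x$ and $y$,

$$\|(1+c)x-cy\|^2+P\sigma^2\|\rho x+(1-\rho)y\|^2=P\|x\|^2+\beta^2\|y\|^2. \tag{7}$$

The first claim follows because $W_k$ commutes with $\Pi$ and $\|W_k\Pi\|\le\sigma$.

For the second claim, use $\Pi'W_k=\Pi'$, $c\le\rho$ and the identity

$$\|(1+c)x-cy\|^2+Q\|\rho x+(1-\rho)y\|^2=Q\|x\|^2+\|y\|^2-(1+c)(\rho-c)\|x-y\|^2 .\qquad∎$$

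## Appendix B: Proof of Theorem 3

**Item 1.** Take $\mathcal U=\operatorname{span}(v)$. Let $Z_k=I/\sigma$ if $L_k=L^-$, and $Z_k=-I/\sigma$ otherwise. Then

$$\mathbb E[Z_k]v=\frac{\kappa-1}{(\kappa+1)\sigma}v=v,\qquad\mathbb E[L_kZ_k]v=\frac{\kappa\lambda-\Lambda}{(\kappa+1)\sigma}v=0 .$$

Thus (6) holds. Moreover, $\|\mathcal Z\|\le1/\sigma$, $\|f^{(T)}\|^2=T$ and $(v^\top u)^2=N\zeta^2$. Lemma 7 and von Neumann's inequality give

$$\liminf_{T\to\infty}\mathcal E_T\ge\frac{g(1)^2}{\max_{|z|\le1/\sigma}|g(z)|^2}\,\zeta^2 \tag{8}$$

for every non-zero real polynomial $g$ with $g(F)=0$.

The spectrum of $F$ is closed under conjugation, so we may define

$$B(z)=\frac{\sigma^d\chi(z)}{\det(I-\sigma^2zF)}=\prod_{j=1}^d\frac{\sigma(z-\mu_j)}{1-\sigma^2\bar\mu_jz}.$$

The denominator has no zero in $|z|\le1/\sigma^2$. On $|z|=1/\sigma$, we have $|1-\sigma^2\bar\mu_jz|=\sigma|z-\mu_j|$. Hence $\max_{|z|\le1/\sigma}|B(z)|=1$.

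Let $g_m$ be $\sigma^d\chi$ times the degree-$m$ Taylor polynomial of $1/\det(I-\sigma^2zF)$. It is real, and $g_m(F)=0$ by the Cayley–Hamilton theorem. Also $g_m\to B$ uniformly on $|z|\le1/\sigma$. Applying (8) to $g_m$ and letting $m\to\infty$ gives $\liminf_T\mathcal E_T\ge B(1)^2\zeta^2$. This is the first inequality.

For the second, put $t=|1-\mu_j|\ge1-\rho$. Then $|1-\sigma^2\mu_j|\le1-\sigma^2+\sigma^2t$, so

$$\frac{\sigma|1-\mu_j|}{|1-\sigma^2\mu_j|}\ge\frac{\sigma t}{1-\sigma^2+\sigma^2t}\ge\beta .$$

The last step holds because the middle expression increases in $t$.

**Item 2.** Sum the first inequality of Lemma 8 over $k<T$ and apply it to the $d$ stages in turn. This gives

$$\sum_{k<T}\|\Pi\theta_k\|^2\le T\beta^{2d}\|\Pi u\|^2+O(1),$$

where $O(1)$ does not depend on $T$ or on the graph sequence. The network average follows the dynamics of an isolated agent with input $\theta_c$, so it converges to $\theta_c$. ∎

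## Appendix C: Proof of Proposition 4

Write $x_k=v^\top\theta_k$, $y_k=v^\top w_k$, $b=v^\top u$ and $a=1-\gamma$. Let $L_kv=\ell_kv$ and $t_k=\alpha_k\eta\ell_k$. Then (3) gives

$$x_{k+1}-x_k=t_k\left[\frac{ab}{\eta\ell_k}-y_k-\Big(1+\frac a{\eta\ell_k}\Big)x_k\right],\qquad y_{k+1}-y_k=t_kx_k .$$

Alternate between the two graphs, keeping each until the sum of $t_k$ over its block first reaches 1. Every block is finite. On late blocks the sum lies in $[1,2]$.

Suppose that $|x_k|\le\delta$ for all large $k$. Let $y_*$ be the value of $y_k$ at the boundary between two late blocks. On both blocks, $|y_k-y_*|\le2\delta$. Sum the first recursion over the block with eigenvalue $\ell$ and divide by $\sum t_k\ge1$. We obtain

$$\left|\frac{ab}{\eta\ell}-y_*\right|\le2\delta+2\delta+\Big(1+\frac a{\eta\lambda}\Big)\delta,\qquad\ell\in\{\lambda,\Lambda\}.$$

The triangle inequality now gives

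$$\frac{a|b|}{\eta\lambda}\Big(1-\frac1\kappa\Big)\le\Big(10+\frac{2a}{\eta\lambda}\Big)\delta .$$

The claim follows from $b^2=N\zeta^2$ and $N\,\mathrm{MSE}_k\ge x_k^2$. ∎

## Appendix D: Proof of Theorem 5

Write $L=\sum_eb_eb_e^\top$, where $b_e$ is the signed incidence vector of edge $e$. Let $\Delta_k=L_k-pL$ and $\varepsilon=1-\rho$. Since edges are independent and $\|b_e\|^2=2$,

$$\mathbb E\Delta_k=0,\qquad\mathbb E\Delta_k^2=2p(1-p)L .$$

**Item 1.** We may assume $\Pi u\neq0$. Take $\mathcal U=\mathbf 1^\perp$ and $Z_k=I-\Delta_k/(2(1-p))$. Then

$$\mathbb EZ_k=I,\qquad\mathbb E[L_kZ_k]=0,\qquad\mathbb EZ_k^2=I+\psi L .$$

Thus (6) holds and $\|\mathcal Z\|\le\sqrt{1+\psi\Lambda}$.

By telescoping, $\chi(z)=\chi(1)+\hat\chi(z)(z-1)$, where

$$\hat\chi(z)=\sum_{i=1}^d\prod_{j<i}(1-\mu_j)\prod_{j>i}(z-\mu_j).$$

Therefore $\|\hat\chi(\mathcal Z)\|\le K$.

The sequence $(\mathcal Z-I)f^{(T)}$ equals $-v$ at time $0$, $(Z_{k-1}-I)v$ at times $1\le k<T$, and $Z_{T-1}v$ at time $T$. Its squared norm is $2\|v\|^2+T\psi\,v^\top Lv$. Hence

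$$\|\chi(\mathcal Z)f^{(T)}\|^2\le2T\big(\chi(1)^2\|v\|^2+K^2\psi\,v^\top Lv\big)+4K^2\|v\|^2 .$$

Apply Lemma 7 with $g=\chi$, and use $|\chi(1)|\ge\varepsilon^d$. This gives

$$\liminf_{T\to\infty}N\mathcal E_T\ge\frac{\varepsilon^{2d}(v^\top u)^2}{2\varepsilon^{2d}\|v\|^2+2K^2\psi\,v^\top Lv}\ge\frac{\varepsilon^{2d}(v^\top u)^2}{4K^2\psi\,v^\top Lv}.$$

The last step uses $\varepsilon^{2d}\le K^2\psi\lambda$. Choosing $v=L^\dagger u$ proves the claim.

**Item 2.** The network average of $\theta_k$ converges to $\theta_c$, so it suffices to bound $x_k=\Pi\theta_k$. Let $h=\alpha\eta$, $M=hpL$, $w_*=\varepsilon M^\dagger u$ and $y_k=\Pi w_k-w_*$. Then

$$\begin{aligned}x_{k+1}&=(\rho I-M)x_k-My_k-h\Delta_k(x_k+y_k+w_*),\\ y_{k+1}&=y_k+Mx_k+h\Delta_kx_k .\end{aligned}$$

Write $\|x\|_M^2=x^\top Mx$. Set $C=8/p$, and define on $\mathbf 1^\perp\times\mathbf 1^\perp$

$$V(x,y)=\|x\|^2_{M^\dagger}+\|y\|^2_{M^\dagger}+C\,x^\top y .$$

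Every non-zero eigenvalue $\mu$ of $M$ is at most $p/32$. Thus $0\le V\le\frac54(\|x\|^2_{M^\dagger}+\|y\|^2_{M^\dagger})$. Since $V$ is quadratic, its conditional expected change is the sum of a drift term and a noise term.

*Drift.* Work in one eigendirection of $M$, and put $a=\varepsilon+\mu\le p/16$. The map $(x,y)\mapsto((1-a)x-\mu y,\ y+\mu x)$ changes $V$ by

$$\Big[-\frac{(2-a)a}\mu+\mu+C(1-a)\mu\Big]x^2+(2a-Ca-C\mu^2)xy-(C-1)\mu y^2 .$$

Because $C\mu^2\le a/4$ and $Ca\le1/2$, the middle term is at most

$$Ca|xy|\le\frac a{2\mu}x^2+\frac C4\mu y^2 .$$

Using $\mu\le a\le1/16$, the change is therefore at most

$$\Big(-\frac{23}{16}+\frac{9\mu}p\Big)x^2-\frac{5\mu}py^2 .$$

*Noise.* Since $b_eb_e^\top\preceq L$, we have $b_e^\top L^\dagger b_e\le1$. For any fixed vector $m$,

$$\mathbb E\|h\Delta_km\|^2_{M^\dagger}=h(1-p)\sum_e(b_e^\top m)^2\,b_e^\top L^\dagger b_e\le\frac{1-p}p\|m\|_M^2 .$$

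The noise term is therefore at most

$$\frac{5(1-p)}{4p}\big(\|x+y+w_*\|_M^2+\|x\|_M^2\big)\le\frac5p\big(\|x\|_M^2+\|y\|_M^2\big)+\frac{4(1-p)}p\|w_*\|_M^2 .$$

Add the two terms and use $14\mu/p\le7/16$. We obtain

$$\mathbb EV(x_{k+1},y_{k+1})\le\mathbb EV(x_k,y_k)-\mathbb E\|x_k\|^2+\frac{4(1-p)}p\|w_*\|^2_M .$$

Summing over $k$ proves the claim, since $\|w_*\|_M^2=32\Lambda\varepsilon^2N\mathcal R/p$.

**Item 3.** Here $0\preceq W_k\preceq I$, so $\mathbb EW_k^2\preceq\mathbb EW_k=I-pL/\Lambda$. Hence $\mathbb E\|W_k\Pi x\|^2\le\sigma^2\|\Pi x\|^2$ with $\sigma^2=1-p/\kappa$.

By (7), the first inequality of Lemma 8 holds in expectation. The proof of item 2 of Theorem 3 then applies, with $\beta\le(1-\rho)/(1-\sigma^2)=(1-\rho)\kappa/p$. ∎

## Appendix E: Proof of Theorem 6

Write $\|X\|_N=N^{-1/2}\|X\|_F$. Since $\|A_k\|\le2$,

$$\|\Pi X^1_{k+1}\|_N\le\sigma(1+2\alpha)\|\Pi X^1_k\|_N+\sigma\alpha R_{\max}.$$

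The identity $2\sigma/(1-\sigma)=\kappa-1$ and the assumption $\alpha\kappa\le1/2$ give $\sigma(1+2\alpha)\le(1+\sigma)/2$. On every sample path, therefore,

$$\|\Pi X_k^1\|_N\le\Big(\frac{1+\sigma}2\Big)^kE_0+\alpha\kappa R_{\max}. \tag{9}$$

The remaining $d-1$ stages are unchanged when $\mathbf 1\theta_c^\top$ is subtracted from their inputs, states and outputs. We make this shift. The consensus component of their first input then has $\|\cdot\|_N$-norm $\|\vartheta_k-\theta_c\|$.

**Item 1.** Apply Lemma 8 to each column and sum over time. Up to a term independent of $T$, each stage multiplies the summed squared disagreement by at most $\beta^2$, and the summed squared consensus error by at most 1. The two components are orthogonal, so (9) gives the claim.

**Item 2.** Let $|X|$ denote either $(\mathbb E\|\Pi X\|_N^2)^{1/2}$, in which case set $\xi=\sigma$, or $(\mathbb E\|\Pi' X\|_N^2)^{1/2}$, in which case set $\xi=1$.

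Suppose that a stage has input $|y_k|\le a\bar\rho^{\,k}+b$. Its state satisfies $|x_0|\le E_0$ and $|x_{k+1}|\le\xi\rho|x_k|+\xi(1-\rho)|y_k|$. Since $(1-\rho)/(\bar\rho-\rho)\le2$,

$$|x_k|\le(E_0+2a)\bar\rho^{\,k}+\frac{\xi(1-\rho)}{1-\xi\rho}\,b .$$

Using $c\le\beta\le1$, its output satisfies

$$|\hat y_k|\le(2E_0+5a)\bar\rho^{\,k}+\left[(1+c)\frac{\xi(1-\rho)}{1-\xi\rho}+c\right]b .$$

For $\xi=1$ the bracket equals $1+2c\le1+2\beta$. For $\xi=\sigma$ it equals $(1+2\rho\sigma)\beta\le3\beta$. In both cases, each stage multiplies $a+E_0/2$ by 5.

The consensus component starts from $(a,b)=(C_0,\nu)$. By (9), the disagreement component starts from $(a,b)=(E_0,\alpha\kappa R_{\max})$. Iterating over the $d-1$ stages and adding the two bounds proves the claim. ∎
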